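# Heavy Inertia: On Generic $C^{1,\alpha}$ Losses, Large Momentum Selects Minima by the Trace of the Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion theory predicts that Momentum hardly changes which minima Stochastic Gradient Descent (SGD) selects. The prediction rests on quadratic approximations, in which different directions do not exchange energy. We show that this exchange is decisive when the momentum parameter tends to one at a fixed learning rate. In every dimension $n\ge2$, we derive closed forms for the long-run distribution and the mean escape time of the discrete algorithm on nonconvex losses. Both depend on the gradient noise only through the trace of its covariance.

We assume a random initial state with a density, and bounded noise whose covariance is smooth and has trace bounded away from zero. The noise may be non-Gaussian, state-dependent and of rank one. Among smooth losses that are quadratic outside a ball, the formulas hold to any prescribed accuracy on a set that is open in $C^1$ and dense in $C^{1,\alpha}$ for every $\alpha<1/2$. The main step is a weak form of the ergodic hypothesis, which we prove for $C^{1,\alpha}$-generic potentials with no assumption on their dynamics.

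## 1 Introduction

The preference of SGD for flat minima is often explained through escape times. Xie et al. (2021) related the escape time from a valley to the curvature along the exit direction. Xie et al. (2022) extended that analysis to Momentum by viewing it as a particle with mass. They found that the mass changes only the prefactor of the escape time, and they based the Adaptive Inertia optimizer on this conclusion.

That calculation gives each Hessian eigendirection its own temperature, as does the exact theory of quadratic losses (Mandt et al., 2017; Liu et al., 2021). A heavy particle, however, oscillates many times before friction acts. Even a weak coupling may then carry heat from the noisy directions to the others. Whether it does is a question about the frictionless dynamics, closely related to the ergodic hypothesis. Ergodicity cannot simply be assumed, since it fails for generic smooth Hamiltonians (Markus & Meyer, 1974).

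This paper makes two contributions. **1)** We prove that, for a $C^{1,\alpha}$-generic loss with $\alpha<1/2$, every invariant measure of the frictionless dynamics that is regular along the noise directions is uniform on connected energy levels. Only the loss is perturbed, and it need not be near a quadratic or integrable one. **2)** We deduce the long-run distribution and the mean escape time of Momentum as $\beta\to1$, to any prescribed accuracy, on an open dense set of smooth losses. Table 1 compares the outcome with the earlier picture.

**Table 1.** Escape from a valley of depth $\Delta L$ with Hessian $H_a$ at its minimum, batch size $B$ and noise covariance $H_a/B$. The curvature along the exit is $H_{ae}$.

| | Decoupled directions (Xie et al., 2022) | Heavy inertia, generic loss |
|---|---|---|
| Temperature | One per direction | Shared by all directions |
| Relevant sharpness | $H_{ae}$ | $\operatorname{tr}H_a/n$ |
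| Escape exponent | $2B\Delta L/(\eta H_{ae})$ | $2nB\Delta L/(\eta\operatorname{tr}H_a)$ |

Reducing weakly damped motion to a diffusion of the energy goes back to Kramers (1940). Freidlin & Wentzell (1994) and Freidlin & Weber (1998) made it rigorous for one degree of freedom; see also Barret & von Renesse (2014). With more degrees of freedom, the reduction has been obtained by adding an energy-conserving noise that destroys the other first integrals (Freidlin & Weber, 2001; Duong et al., 2017; Freidlin, 2022). We add no such noise. For SGD with nondegenerate noise, Azizian et al. (2024) describe the long-run distribution through minimum-action problems, which in general have no closed form.

Generic ergodicity was proved for volume-preserving homeomorphisms by Oxtoby & Ulam (1941), and was recently announced for $C^1$ diffeomorphisms (arXiv:2612.44215). Those settings allow perturbations localized in phase space, which a change of the loss cannot produce.

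Our proofs use several known ideas:

- Sobolev first integrals are the obstruction to averaging under a fast drift (Berestycki et al., 2005; Constantin et al., 2008).
- Entropy production gives regularity of limits (Guo et al., 1988).
- Observability is generic (Gauthier & Kupka, 2001).
- Weak random media focus rays before deflecting them (Kulkarny & White, 1982).
- Symplectic schemes nearly conserve a modified energy (Hairer et al., 2006).

Section 2 sets up the dynamics. Section 3 treats the frictionless motion, and Section 4 treats Momentum. Section 5 draws the consequences for minima selection, and Section 6 concludes. Appendix A contains the proofs.

## 2 Momentum and Diffusion

### 2.1 Prerequisites for Momentum Diffusion

We study Momentum in its moving-average form,
$$m_k=\beta m_{k-1}+(1-\beta)\big(\nabla L(\theta_k)+\xi_k\big),\qquad \theta_{k+1}=\theta_k-\eta m_k ,$$
with gradient noise $\xi_k$. The learning rate $\eta>0$ is fixed, and the mass $\eta/(1-\beta)$ tends to infinity. Put $w=1-\beta$, $h=\sqrt{\eta w}$ and $v_k=-\eta m_{k-1}/h$. The state $z_k=(\theta_k,v_k)$ then obeys
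$$v_{k+1}=\beta v_k-h\big(\nabla L(\theta_k)+\xi_k\big),\qquad \theta_{k+1}=\theta_k+hv_{k+1}.\tag{1}$$
The following assumptions are in force throughout. "Smooth" means $C^\infty$.

**Assumption 1 (Loss).** We have $n\ge2$. The algorithm runs on a loss in $\mathcal S=Q+C_c^\infty(\mathbb R^n)$, where $Q(\theta)=\lambda|\theta|^2/2$ and $\lambda>0$.

**Assumption 2 (Noise).** Given the past, the law of $\xi_k$ is a fixed measurable function of $\theta_k$. It has mean zero, and $|\xi_k|$ is bounded by a constant. Its covariance $C(\theta)$ is smooth, and $\inf_\theta\operatorname{tr}C(\theta)>0$.

**Assumption 3 (Initialization).** The state $z_0$ has a bounded, compactly supported density $p_0$ that does not depend on $\beta$.

Assumption 2 allows minibatch noise with finitely many values. We vary the loss while keeping the noise fixed, which amounts to adding the same function to every per-sample loss. Assumption 3 asks for a random initial momentum of size $\sqrt{1-\beta}$.

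For $0<\alpha<1/2$, let $\|W\|_{1,\alpha}=\sup|W|+\sup|\nabla W|+[\nabla W]_\alpha$, where $[\cdot]_\alpha$ is the Hölder seminorm. Let $\mathcal B_\alpha$ be the completion of $\mathcal S$ in this metric. The $C^1$ metric omits the last term.

### 2.2 Valleys and Their Temperatures

Let $L\in\mathcal B_\alpha$, and define the energy $\mathcal E(\theta,v)=L(\theta)+|v|^2/2$. For $E>L(\theta)$, let $U(\theta,E)$ be the connected component of $\{L<E\}$ that contains $\theta$, and put
$$V(\theta,E)=\{(\theta',v):\ \theta'\in U(\theta,E),\ \mathcal E(\theta',v)<E\}.$$
The loss increases along rays outside a ball, so there is a level $E_*$ such that $\{L<E\}$ is connected for all $E\ge E_*$. For such $E$ we set $V(\theta,E)=\{\mathcal E<E\}$ for every $\theta$.

With the diffusion matrix $D=\eta C/2$, the *temperature of the valley* is
$$\bar T(\theta,E)=\frac1{|V(\theta,E)|}\int_{V(\theta,E)}\frac{\operatorname{tr}D}{n}\,dz .\tag{2}$$
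It lies between two positive constants.

## 3 Analysis of Frictionless Dynamics

Without friction and noise, (1) discretizes the vector field $X_L=v\cdot\nabla_\theta-\nabla L\cdot\nabla_v$.

**Regular invariant measures.** Let $\mathcal M_K(L)$ be the set of nonnegative measures $\mu$ on $\mathbb R^{2n}$, of mass at most one, such that
$$\int X_L\psi\,d\mu=0\qquad\text{for all }\psi\in C^1_c(\mathbb R^{2n}),\tag{3}$$
$$\Big|\int\operatorname{div}_v(C\varphi)\,d\mu\Big|\le K\|\varphi\|_{L^2(\mu+dz)}\qquad\text{for all }\varphi\in C_c^1(\mathbb R^{2n};\mathbb R^n).\tag{4}$$
Condition (4) is a Fisher information bound along the noise directions. It does not presuppose a density. We call $L$ *thermal* if, for every $K$, each $\mu\in\mathcal M_K(L)$ is invariant under rotations of $v$.

**Theorem 1 (Generic Losses Thermalize).** *Let $n\ge 2$ and $0<\alpha<1/2$, and let $C$ be as in Assumption 2. The thermal losses form a residual, hence dense, subset of $\mathcal B_\alpha$. If $L$ is thermal, every $\mu\in\mathcal M_K(L)$ has a density $P(\theta,\mathcal E(\theta,v))$, where $P(\cdot,E)$ is constant on each component of $\{L<E\}$.*

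The proof is in Appendix A.1. For $C=I$, the theorem says that every invariant density of finite Fisher information is a mixture of microcanonical distributions. It makes no assertion about rougher invariant densities.

**Why it holds.** We insert a thin slab of tiny random lenses into the loss. The slab barely moves any trajectory, but it strongly amplifies differences between neighboring trajectories. The gradient of an invariant density is transported by the linearized flow and is controlled on both sides of the slab. It must therefore almost vanish in the amplified direction, which is a rotation of the velocity. Only short pieces of trajectories are involved, so no information about recurrence is needed.

## 4 Analysis of Momentum Dynamics

Call a set $\mathcal G\subset\mathcal S$ *generic* if it is open in the $C^1$ metric and dense in the $C^{1,\alpha}$ metric for every $\alpha<1/2$.

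**The long-run distribution.** Define a probability measure by
$$\pi_L(d\theta\,dv)\ \propto\ \exp\Big(-\int_{E_*}^{\mathcal E(\theta,v)}\frac{dE}{\bar T(\theta,E)}\Big)\,d\theta\,dv .\tag{5}$$
Let $\mu_{\beta,N}$ be the average of the laws of $z_0,\dots,z_{N-1}$, and let $d_{BL}$ be the bounded Lipschitz distance.

**Theorem 2 (Momentum Reaches Equipartition).** *Suppose Assumptions 1–3 hold, and fix $\eta,\delta>0$. For every $L$ in a generic set,*
$$\limsup_{\beta\to1,\ (1-\beta)N\to\infty}d_{BL}(\mu_{\beta,N},\pi_L)\le\delta .$$

This includes taking $N\to\infty$ first. If $\operatorname{tr}C$ is constant, $\pi_L$ is a Gibbs distribution, however anisotropic the noise is.

**The mean escape time.** Let $\Omega\subset\mathbb R^n$ be bounded and equal to the interior of its closure. Suppose $p_0$ is supported in $\Omega\times\mathbb R^n$, and let $\tau=\min\{k:\theta_k\notin\Omega\}$.

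The barrier $E_\Omega(\theta)$ is the infimum, over paths from $\theta$ to the complement of $\Omega$, of the maximum of $L$ along the path. Let $\bar p_0(\theta,E)$ be the average of $p_0$ over $V(\theta,E)$. Define
$$\mathcal T_L=\int_{\{\mathcal E(\theta,v)<E_\Omega(\theta)\}}\int_{\mathcal E(\theta,v)}^{E_\Omega(\theta)}\exp\Big(\int_{\mathcal E(\theta,v)}^{E}\frac{de}{\bar T(\theta,e)}\Big)\frac{\bar p_0(\theta,E)}{n\bar T(\theta,E)}\,dE\,d\theta\,dv .\tag{6}$$

**Theorem 3 (Heavy Momentum Escapes Minima).** *Suppose Assumptions 1–3 hold, and fix $\eta,\delta>0$ and $\Omega$ as above. For every $L$ in a generic set,*
$$\limsup_{\beta\to1}\big|(1-\beta)\,\mathbb E\tau-\mathcal T_L\big|\le\delta .$$

Both theorems are proved in Appendix A.2. They use neither a quadratic approximation of the valleys nor a low-temperature assumption, and (6) includes the prefactor.

## 5 Flat Minima Selection

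Let $\bar c(\theta,E)$ be the average of $\operatorname{tr}C/n$ over $V(\theta,E)$, so that $\bar T=\eta\bar c/2$.

**Corollary 1 (Selection by the Trace).** *Let $L\in\mathcal B_\alpha$, and let $\eta\to0$ in (5) and (6).*

1. *The measure $\pi_L$ concentrates near the points $(\theta,0)$ for which $\theta$ maximizes*
$$\mathcal D(\theta)=\int_{L(\theta)}^{E_*}\frac{dE}{\bar c(\theta,E)} .$$
2. *If $E_b:=E_\Omega(a)>L(a)$ and $p_0$ is supported in $V(a,E_b)$, then*
$$\frac\eta2\log\mathcal T_L\ \longrightarrow\ \sup_{\theta\in U(a,E_b)}\int_{L(\theta)}^{E_b}\frac{dE}{\bar c(\theta,E)} .$$

**The relevant sharpness.** Xie et al. (2022) model the noise by $C\approx H/B$ near minima. Suppose $a$ is the lowest point of its valley, $\Delta L=E_b-L(a)$, and $\operatorname{tr}C=\operatorname{tr}H_a/B$ throughout the valley. Then
$$\log\mathcal T_L\sim\frac{2nB\,\Delta L}{\eta\operatorname{tr}H_a}.$$
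Heavy Momentum thus favors valleys that are deep relative to the trace of their Hessian. The curvature along the exit plays no special role.

**Momentum versus SGD.** Let $\xi=\pm e_1$ with equal probabilities, and let $\eta\lambda\le1$. Take $\Omega=(-R,R)\times(-1,1)^{n-1}$ with $R=1+1/\lambda$.

If $L=Q+W$ with $\sup|\nabla W|<\lambda$, the SGD step $\theta\mapsto(1-\eta\lambda)\theta-\eta(\nabla W+\xi)$ maps $\Omega$ into itself. So SGD never escapes. By Theorem 3, on an open dense set of these same losses, Momentum with the same learning rate escapes in $O(1/(1-\beta))$ expected steps as $\beta\to1$.

The example also shows that exceptional losses exist. For $L=Q$, the coordinates $2,\dots,n$ receive no noise and decay, so the conclusion of Theorem 2 fails for small $\delta$.

**Scope.** The generic sets depend on $\eta$, $\delta$, the noise, $p_0$ and $\Omega$, and we give no rate in $\beta$. Our perturbations are small in $C^{1,\alpha}$ but not in $C^2$. They leave $C$ unchanged, so $C$ is the robust measure of sharpness here. Corollary 1 takes $\eta\to0$ after $\beta\to1$, whereas Xie et al. (2022) take low temperature at fixed mass. Interpolating minima, where the noise vanishes, are not covered.

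## 6 Conclusion

On losses that are generic in the sense above, heavy inertia spreads the gradient noise over all directions, even if only one direction is noisy. The long-run distribution and the escape time then have closed forms governed by the trace of the noise covariance. Inertia therefore does affect minima selection. Density in smoother topologies and quantitative bounds on the required inertia remain open.

## A Proofs

### A.1 Proof of Theorem 1

For $L\in\mathcal S$, the field $X_L$ has a smooth volume-preserving flow $\Phi_t$. A *Jacobi field* along an orbit is a solution of $J''=-\nabla^2L(\theta(t))J$. Covectors transported by the flow are exactly the pairs $(-J',J)$, in the coordinates $(\theta,v)$. We first prove three lemmas.

**Lemma 1.** *Let $L\in\mathcal S$ and let $\mathbb B$ be an open ball. After adding to $L$ an arbitrarily $C^2$-small element of $C_c^\infty$, the following holds. Along any nontrivial orbit segment in $\mathbb B\times\{v\ne0\}$, the only Jacobi field with $C(\theta(t))J(t)\equiv0$ is $J=0$.*

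*Proof.* Add $\chi\Gamma$, where $\chi$ is a cutoff equal to one on $\mathbb B$ and $\Gamma$ lies in the space $\mathcal P$ of polynomials of degree at most $4n+2$. Fix a column $\sigma$ of $C$. For $2\le k\le4n+2$, let $F_k(\Gamma,\theta,v,J,J')$ be the $k$-th time derivative of $\sigma(\theta(t))\cdot J(t)$ at $t=0$.

The function $F_k$ involves derivatives of $\Gamma$ at $\theta$ of order at most $k$. Order $k$ enters only through
$$-\nabla^k\Gamma(\theta)[v,\dots,v,\sigma,J].$$
If $v$, $\sigma$ and $J$ are nonzero, this is a nonzero linear form in $\nabla^k\Gamma(\theta)$, because a product of nonzero linear polynomials is nonzero.

Hence $(F_2,\dots,F_{4n+2})$ is a submersion on the open set where $\theta\in\mathbb B$ and $v,\sigma(\theta),J\neq0$. Its zero set has dimension $\dim\mathcal P+4n-(4n+1)$, so its projection to $\mathcal P$ is null. Choose a small $\Gamma$ outside these null sets for all columns.

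If $CJ\equiv0$ and $J\not\equiv0$, take a time at which $J\ne0$ and a column that is nonzero at that time. All the $F_k$ vanish there, a contradiction. ∎

**Lemma 2.** *Let $L\in\mathcal S$, let $Z\subset\{v_1>0\}$ be a compact box, and let $d,\varepsilon_0>0$. Put $Y_m=Z\cap\{\theta_1=md\}$ for $m\in\mathbb Z$. There are $\ell\le\varepsilon_0$ and $W\in C_c^\infty$, with $\|W\|_{1,\alpha}\le\varepsilon_0$ and support in the slabs $\{md<\theta_1<md+\ell\}$, with the following property.*

*For all $y=(\theta,v)\in Y_m$ outside a set of measure at most $\varepsilon_0$, every Jacobi field along the $(L+W)$-orbit of $y$ satisfies*
$$|u\cdot J(0)|\le\varepsilon_0\big(|J(0)|+|J'(0)|+|J'(t_y)|\big),\qquad u=(-v_2/v_1,1,0,\dots,0).\tag{7}$$
*Here $t_y$ is the time at which the orbit leaves the slab.*

*Proof.* Fix $a\in(\alpha,1/2)$ and a large $A$. We let $\rho\to0$ and put
$$\varepsilon=\rho^a,\qquad N_\rho=\lceil A^2/\varepsilon^2\rceil,\qquad \ell=N_\rho\rho\to0 .$$
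Choose $\gamma\in C_c^\infty(0,1)$ with $\gamma\ge0$ and $\int\gamma=1$. Take its support so short that $\hat\gamma(q)=\int\gamma(x)e^{iqx}dx$ has modulus at least $1/2$ for all values $q=v_2/v_1$ occurring near $Z$.

Let $\omega_j$ be independent uniform phases. In the slab at $m=0$, define
$$W=\varepsilon\rho\sum_{j=0}^{N_\rho-1}\gamma(\theta_1/\rho-j)\cos(\theta_2/\rho+\omega_j).$$
Translate this to the other slabs, and multiply by a fixed cutoff equal to one near the projection of $Z$. The summands, which we call sheets, have disjoint supports. So $|\nabla^kW|=O(\varepsilon\rho^{1-k})$, and interpolation gives $\|W\|_{1,\alpha}=O(\rho^{a-\alpha})\to0$.

*One sheet.* Fix $y\in Y_0$; the other slabs are treated in the same way. The acceleration is bounded, so the orbit crosses the slab in time $O(\ell)$ with $\theta_1$ increasing. Let $(\theta^j,v^j)$ be its state on entering sheet $j$. It depends only on $\omega_0,\dots,\omega_{j-1}$, and $v^j=v^0+O(\ell)$.

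The orbit spends time $O(\rho)$ in the sheet and stays within $O(\rho^2)$ of a straight line. Replacing it by that line changes $\int\nabla^2W\,dt$ by $O(\varepsilon\rho)$. The integral of the $j$-th sheet along the line $\theta+tv$ equals
$$\frac{\varepsilon\rho^2}{v_1}|\hat\gamma(q)|\cos\big(u\cdot\theta/\rho+qj+\arg\hat\gamma(q)+\omega_j\big).$$
Differentiating twice in $\theta$, we find that sheet $j$ contributes
$$\varepsilon\cos\psi_j\;\Lambda(v^j)+O(\varepsilon\rho),\qquad \Lambda(v)=-\frac{|\hat\gamma(q)|}{v_1}\,uu^\top ,$$
to $\int\nabla^2W\,dt$. Here $\psi_j$ is $\omega_j$ plus a function of $(\theta^j,v^j)$. Thus $\psi_j$ is uniform modulo $2\pi$ and independent of the earlier phases.

*The whole slab.* Let $G(t)=\int_0^t\nabla^2(L+W)(\theta(t'))\,dt'$. Up to an error $O(\varepsilon+\ell)$, it is a partial sum of the martingale $\varepsilon\sum_j\cos\psi_j\,\Lambda(v^j)$. By Doob's inequality, $\sup_{t\le t_y}|G(t)|$ is bounded in probability.

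Since $\Lambda$ is Lipschitz, replacing each $v^j$ by $v^0$ changes the martingale by $O(A\ell)$ in $L^2$. Therefore
$$G(t_y)=S_\rho\,\Lambda(v^0)+o_P(1),\qquad S_\rho=\varepsilon\sum_j\cos\psi_j\ \Rightarrow\ \mathcal N(0,A^2/2).$$

For a Jacobi field, put $I=J'+GJ$. Then
$$J'=I-GJ,\qquad I'=GI-G^2J .$$
The coefficients are bounded in probability, and $t_y=O(\ell)$. So the fundamental matrix of this system at time $t_y$ is the identity plus $o_P(1)$. Simultaneously for all Jacobi fields,
$$J'(t_y)=J'(0)-S_\rho\Lambda(v^0)J(0)+o_P(1)\big(|J(0)|+|J'(0)|\big).$$

We have $|\Lambda(v^0)J|\ge|u\cdot J|/(2v_1)$. Hence the upper limit, as $\rho\to0$, of the probability that (7) fails at $y$ is arbitrarily small when $A$ is large, uniformly in $y$. Integrate over the finitely many nonempty sets $Y_m$. By Fubini's theorem, some choice of $A$, $\rho$ and the phases has the stated property. ∎

**Lemma 3.** *Let $L\in\mathcal B_\alpha$, and let $\mu\in\mathcal M_K(L)$ be invariant under rotations of $v$. Then $\mu=P(\theta,\mathcal E)\,dz$. On the open set $\mathcal O=\{(\theta,E):E>L(\theta)\}$, the function $P$ is locally an absolutely continuous function of $E$ alone.*

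*Proof.* Apply (4) to $\psi(\theta)\chi(|v|/r)v$, where $\chi$ is a cutoff equal to one near zero. Letting $r\to0$ gives $\int_{\{v=0\}}\psi\operatorname{tr}C\,d\mu=0$. So $\mu\{v=0\}=0$.

Define a measure $P$ on $\mathcal O$ by
$$\int\psi\,dP=|S^{n-1}|^{-1}\int\psi(\theta,\mathcal E)\,|v|^{2-n}\,d\mu .$$
For $\psi\in C_c^\infty(\mathcal O)$, the field $\varphi=v|v|^{-n}\psi(\theta,\mathcal E)$ belongs to $C^1_c$. We use three facts: $X_L\mathcal E=0$, each $\partial_{v_j}(v_i|v|^{-n})$ has spherical average zero, and $v_iv_j$ has spherical average $\delta_{ij}|v|^2/n$.

Applying (3) to $\varphi_i$ gives $\int\partial_{\theta_i}\psi\,dP=0$. Applying (4) to $\varphi/\operatorname{tr}C$ gives, locally,
$$\Big|\int\partial_E\psi\,dP\Big|\lesssim\|\psi\|_{L^2(P+d\theta\,dE)} .$$
Thus $\nabla_\theta P=0$, and $\partial_EP$ is a measure absolutely continuous with respect to $P+d\theta\,dE$.

A distribution whose gradient is a measure is a function. So $P$ is a function, and then so is $\partial_EP$. Finally, $dv=|S^{n-1}||v|^{n-2}dE$ on radial functions, which gives $\mu=P(\theta,\mathcal E)\,dz$. ∎

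*Proof of Theorem 1.* The second assertion follows from Lemma 3. For the first, let $R_{ij}=v_i\partial_{v_j}-v_j\partial_{v_i}$. Given $i\ne j$, $\phi\in C_c^\infty(\{v_i>0\})$ and $K,\delta>0$, put
$$F=\Big\{L\in\mathcal B_\alpha:\ \Big|\int R_{ij}\phi\,d\mu\Big|\ge\delta\text{ for some }\mu\in\mathcal M_K(L)\Big\}.$$
Conditions (3) and (4) pass to the limit when the losses converge in $C^1$ and the measures converge vaguely. So $F$ is closed.

It suffices to prove that $F$ has empty interior. Indeed, Baire's theorem applied to countably many $(i,j,\phi,K,\delta)$ then gives a residual set on which $R_{ij}\mu=0$ in $\{v_i>0\}$ for all $K$ and all $\mu\in\mathcal M_K(L)$. The map $v\mapsto-v$ preserves $\mathcal M_K(L)$, and we may exchange $i$ and $j$. Hence $R_{ij}\mu=0$ on $\{(v_i,v_j)\ne0\}$. Rotations of the $(i,j)$-plane fix the complement of this set, so they preserve $\mu$. These rotations generate $SO(n)$.

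Take $(i,j)=(1,2)$ and write $R=R_{12}$. Let $Z\subset\{v_1>0\}$ be a compact box whose interior contains $\operatorname{supp}\phi$, and let $\mathbb B$ be an open ball containing its projection. In any given open subset of $\mathcal B_\alpha$, choose $L\in\mathcal S$ satisfying Lemma 1. We show that $L'=L+W\notin F$ when $W$ comes from Lemma 2 with a suitable $d$ and a small $\varepsilon_0$.

Let $\mu\in\mathcal M_K(L')$, and let $\Phi_t$ be the flow of $L'$. By (3), $\mu$ is invariant under $\Phi_t$. All constants below are independent of $W$, $\varepsilon_0$ and $\mu$.

**Step 1: Reduction to sections.** For a function $\psi$ with compact support in $\{v_1>0\}$, let $I_\psi$ be the image of $\psi\mu$ under $z\mapsto\theta_1$. For smooth $\psi$, applying (3) to $f(\theta_1)\psi/v_1$ gives
$$I_\psi'=I_{X_{L'}(\psi/v_1)} .$$
So $I_\psi$ is a function whose total variation is bounded independently of $W$ and $\mu$. It is continuous, because its derivative is dominated by $I_{\psi_1}$ for a smooth $\psi_1\ge0$, and $I_{\psi_1}$ is also a function.

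Comparing the integral of $I_{R\phi}$ with a Riemann sum, we can fix $d$ such that
$$\Big|\int R\phi\,d\mu\Big|\le\frac\delta2+d\sum_m|I_{R\phi}(md)| .\tag{8}$$

Next fix $s>0$ so small that, for $|t|\le3s$, orbits from $Z$ stay in a fixed compact subset of $\mathbb B\times\{v_1>0\}$ and move less than $d/3$ in $\theta_1$. For small $\varepsilon_0$ and $y\in Y_m$, we have $t_y\le s$. During $[-s,0]$ and $[t_y,t_y+s]$, the orbit of $y$ avoids the support of $W$, so it is an orbit of $L$. Lemma 1 and compactness give, for every Jacobi field,
$$|J(0)|+|J'(0)|\lesssim\int_{-s}^0|CJ|\,dt,\qquad |J'(t_y)|\lesssim\int_{t_y}^{t_y+s}|CJ|\,dt .\tag{9}$$

**Step 2: Regularity.** For each column $\sigma$ of $C$, condition (4) says that the vector field $\mathsf Y=\sigma\cdot\nabla_v$ satisfies
$$\Big|\int\mathsf Y\psi\,d\mu\Big|\le K\|\psi\|_{L^2(\mu+dz)} .$$
The push-forwards $(\Phi_t)_*\mathsf Y$ satisfy the same bound, since $\mu$ and $dz$ are invariant.

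For $t\in[0,s]$, these fields span the tangent space at each $y\in Y_m$. Otherwise a nonzero covector would annihilate them, and its Jacobi field would contradict (9). Writing the coordinate fields as smooth combinations of $2n$ of them, we see that $\nabla\mu$ is, near $y$, a measure absolutely continuous with respect to $\mu+dz$. As in Lemma 3, $\mu$ has a $W^{1,1}$ density $p$ near $y$.

The map $(y,t)\mapsto\Phi_ty$ is injective on $Y_m\times[-s,2s]$, and in these coordinates $dz=v_1(y)\,dy\,dt$. By invariance, $p(\Phi_ty)=p_m(y)$ for some $p_m\in W^{1,1}(Y_m)$. For almost every $y$, the gradient of $p$ is transported along the orbit. Thus $J(t)=\nabla_vp(\Phi_ty)$ is a Jacobi field, with $J'=-\nabla_\theta p$. Integration by parts in $v$ gives
$$I_{R\phi}(md)=-\int_{Y_m}\phi\,Rp_m\,dy .\tag{10}$$

**Step 3: The estimate.** Put $\Xi(y)=\int_{-s}^{2s}|CJ|\,dt$. By (4), $\int|C\nabla_vp|^2/(1+p)\le K^2$ on the flow box. The Cauchy–Schwarz inequality gives, for every Borel set $Y'\subset Y_m$,
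$$\int_{Y'}\Xi\,dy\lesssim\Big(\int_{Y'}(1+p_m)\,dy\Big)^{1/2}.\tag{11}$$
Also $\int_{Y_m}p_m\lesssim1$, because $\mu$ has mass at most one.

By (9), $|\nabla p_m|\lesssim\Xi$, so $p_m$ is bounded in $W^{1,1}(Y_m)$. The Sobolev inequality in dimension $2n-1$ yields
$$\int_{Y'}p_m\lesssim|Y'|^{1/(2n-1)} .$$

Now $Rp_m=v_1\,u\cdot J(0)$. Outside the exceptional set of Lemma 2, (7) and (9) give $|Rp_m|\lesssim\varepsilon_0\Xi$. On the exceptional set we use $|Rp_m|\lesssim\Xi$ and (11). Together,
$$\int_{Y_m}|Rp_m|\,dy\lesssim\varepsilon_0+\varepsilon_0^{1/(4n-2)} .$$
By (8) and (10), $|\int R\phi\,d\mu|<\delta$ when $\varepsilon_0$ is small. So $L'\notin F$. ∎

### A.2 Proof of Theorems 2 and 3

We treat both theorems together. For Theorem 2, set $\Omega=\mathbb R^n$ and $\tau=\infty$, and take $N$ as in the statement. For Theorem 3, choose $N$ as follows:

- If $\mathbb E\tau<\infty$, require $\mathbb P(\tau>N)\le w$ and $\mathbb E(\tau\wedge N)\ge\mathbb E\tau-1$.
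- If $\mathbb E\tau=\infty$, require $\mathbb E(\tau\wedge N)\ge w^{-2}$.

Let $p_k$ be the density of $z_k$ on the event $\{\tau>k\}$. It is bounded and has compact support. Put
$$\zeta=\min\{w,\ 1/\mathbb E(\tau\wedge N)\},\qquad g=\zeta\sum_{k<N}p_k .$$
In all cases $(\zeta/w)\int p_N\to0$, and
$$w\,\mathbb E(\tau\wedge N)=\frac{\int g}{\zeta/w},\qquad\max\Big\{\int g,\ \zeta/w\Big\}=1 .\tag{12}$$
If $\Pi$ is the transition operator of (1), then
$$\mathbf 1_\Omega\,\Pi^*g=g-\zeta p_0+\zeta p_N .\tag{13}$$
Finally, define $\mathcal A\Psi=\operatorname{div}_v(D\nabla_v\Psi)-v\cdot\nabla_v\Psi$.

**Lemma 4.** *For every $G$ there is $K$ with the following property. Let $L=Q+W\in\mathcal S$ with $|W|,|\nabla W|\le G$. Every sequence $\beta\to1$ has a subsequence along which $g\,dz\to\mu$ weakly and $\zeta/w\to\kappa$, where:*

1. *$\int|z|^2d\mu\le K$, and $\mu$ is supported in $\bar\Omega\times\mathbb R^n$.*
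2. *$\mu\in\mathcal M_K(L)$.*
3. *Let $U\subset\Omega$ be bounded and open, and let $f$ be smooth and vanish on $[E_1,\infty)$ for some $E_1<\min_{\partial U}L$. Then $\Psi=\mathbf 1_U(\theta)f(\mathcal E)$ satisfies*
$$\int\mathcal A\Psi\,d\mu=-\kappa\int\Psi p_0\,dz .$$

*Proof.* Constants $c_W$ may depend on $W$. The others depend on $W$ only through $G$, except in remainders involving a fixed test function.

Split a step of (1) into $\bar v=\beta v-h\xi$, followed by the volume-preserving map $v'=\bar v-h\nabla L(\theta)$, $\theta'=\theta+hv'$. Define the modified energy
$$\tilde{\mathcal E}=\mathcal E-\tfrac h2\,v\cdot\nabla L(\theta).$$
Direct expansion shows that the second map changes $\tilde{\mathcal E}$ by exactly
$$e=W(\theta')-W(\theta)-\tfrac h2\,v'\cdot\big(\nabla W(\theta)+\nabla W(\theta')\big).$$
This is a trapezoid-rule error. It vanishes unless the segment $[\theta,\theta']$ meets $\operatorname{supp}W$, and
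$$|e|\le c_W\min\{h^3|v'|^3,\ h^2|v'|^2\}.$$

**Step 1: Tightness.** We first show that, for small $h$, on every path and for every $k_0$,
$$\sum_{k<k_0}|e_k|\le c_Wh^{5/2}\sum_{k<k_0}(1+|z_k|^2).\tag{14}$$
Steps with $|v_{k+1}|\le h^{-1/2}$ satisfy this bound term by term. Call step $k$ *fast* if $|v_{k+1}|>h^{-1/2}$ and its segment meets $\operatorname{supp}W$.

Run (1) backwards from a fast step over a window of $\lfloor c_0/h\rfloor$ steps. While the velocity stays within $|v_{k+1}|/2$ of $v_{k+1}$, the position is $O(c_W+c_0|v_{k+1}|)$. The total change in velocity is then $(O(c_0^2)+o(1))|v_{k+1}|$. For small $c_0$ and $h$, the velocity therefore stays in that range throughout the window. In particular, the window does not reach time zero, where the velocity is bounded.

Within the window, the path advances by at least $h^{1/2}/2$ per step in a fixed direction. So the window contains at most $c_Wh^{-1/2}$ fast steps. Moreover,
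$$|e_k|\le c_Wh^3\sum_{j\in\text{window}}|v_j|^2 .$$
A given $j$ lies in at most $c_Wh^{-1/2}$ windows, because all the corresponding fast steps lie in the window of the last one. Summing proves (14).

Now let $\Upsilon=\tilde{\mathcal E}+\frac w{2h}\theta\cdot v+G+1$, which is nonnegative for small $h$. Its conditional expected increment equals
$$w\Big(\operatorname{tr}D-\tfrac12|v|^2-\tfrac12\theta\cdot\nabla L\Big)+O\big(wh(1+|z|^2)\big)+\mathbb E[e\mid z].$$
We have $\theta\cdot\nabla L\ge\lambda|\theta|^2-G|\theta|$ and $h^{5/2}=o(w)$. Summing up to $\tau\wedge N$ and using (14) gives, for $h$ small enough depending on $W$,
$$w\,\mathbb E\sum_{k<\tau\wedge N}|z_k|^2\lesssim w\,\mathbb E(\tau\wedge N)+1 .$$
Multiplying by $\zeta/w\le1$ yields $\int|z|^2g\lesssim1$. This gives a convergent subsequence and item 1.

**Step 2: Invariance.** For $\psi\in C_c^\infty$, we have $\Pi\psi-\psi=hX_L\psi+O(h^2)$ uniformly. By (13), the total variation of $\Pi^*g-g$ is at most $3\zeta=O(h^2)$. Dividing by $h$ proves (3) for smooth test functions. It extends to $C_c^1$ by mollification.

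**Step 3: Regularity.** Let $\mathsf h(x)=(1+x)\log(1+x)-x$. Define the densities after friction and after noise,
$$q(\theta,v)=\beta^{-n}g(\theta,v/\beta),\qquad \bar q(\theta,v)=\mathbb E\,q(\theta,v+h\xi),$$
where $\xi$ has the noise law at $\theta$. Both converge weakly to $\mu$. The entropy removed by the noise is
$$\Delta=\int\mathsf h(q)-\int\mathsf h(\bar q)=\int\big[\mathbb E\,\mathsf h(q(\theta,v+h\xi))-\mathsf h(\bar q)\big]\,dz .$$

Since $\frac{d}{dt}\big(\mathsf h(tx)/t\big)\le x/t$, we have
$$\int\mathsf h(q)\le\int\mathsf h(g)+n\log(1/\beta).$$
By (13), $0\le g-\zeta p_0\le\Pi^*g$. The function $\mathsf h$ is increasing and convex, with $\mathsf h'(x)\le x$. Therefore
$$\int\mathsf h(g)\le\int\mathsf h(\Pi^*g)+\zeta\|p_0\|_\infty=\int\mathsf h(\bar q)+\zeta\|p_0\|_\infty ,$$
where the equality uses volume preservation. Adding the two bounds gives $\Delta\lesssim w=h^2/\eta$.

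Put $Y=1+q(\theta,v+h\xi)$. Pinsker's inequality states that
$$(\mathbb E|Y-\mathbb EY|)^2\le2\,\mathbb EY\,\big(\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY\big).$$
The last factor is the integrand of $\Delta$. Since $\xi$ is bounded and centered, every $\varphi\in C_c^\infty$ satisfies
$$\Big|\int\varphi\cdot\mathbb E[\xi Y]\,dz\Big|\lesssim\sqrt\Delta\,\Big(\int|\varphi|^2(1+\bar q)\Big)^{1/2}.$$
The integral on the left equals
$$\int q\,\mathbb E[\xi\cdot\varphi(\theta,v-h\xi)]\,dz=-h\int q\operatorname{div}_v(C\varphi)\,dz+O(h^2).$$
Dividing by $h$ and passing to the limit proves (4).

**Step 4: Energy balance.** For small $h$, the function $\Psi_h=\mathbf 1_Uf(\tilde{\mathcal E})$ is smooth and supported in a fixed compact subset of $U\times\mathbb R^n$. The volume-preserving part of a step changes it by $O(h^3)$. Taylor expansion of the other part gives
$$\Pi\Psi_h-\Psi_h=w\,\mathcal A\Psi+O(h^3).$$
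Integrate against $g/w$ and use (13). Since $(\zeta/w)\int p_N\to0$, item 3 follows. ∎

**Lemma 5.** *Let $L\in\mathcal B_\alpha$ be thermal, and let $(\mu,\kappa)$ satisfy items 1–3 of Lemma 4 for $L$. If $\Omega=\mathbb R^n$ and $\kappa=0$, then $\mu$ is a multiple of $\pi_L$. If $\Omega$ is as in Theorem 3, then $\mu$ has mass $\kappa\mathcal T_L$.*

*Proof.* By Lemma 3, $\mu$ has a density $p=P(\theta,\mathcal E)$. By (4), the distribution $D\nabla_vp$ is locally integrable. It equals $Dv\,\partial_EP$ almost everywhere.

Let $U\subset\Omega$ be a component of $\{L<E_0\}$, with $E_0$ rational. Let $b(\theta,E)$ be the volume of $\{v:\mathcal E(\theta,v)<E\}$. Integrating by parts in $v$ and averaging over spheres gives
$$-\int\mathcal A\Psi\,d\mu=\int f'(E)\int_U b\,\big(\operatorname{tr}D\;\partial_EP+nP\big)\,d\theta\,dE .$$
Also $\int\Psi p_0=-\int f'(E)\,M_U(E)\,dE$, where $M_U(E)$ is the $p_0$-mass of $\{\theta\in U,\ \mathcal E<E\}$. The function $f'$ is arbitrary in $C_c^\infty(-\infty,E_0)$. Hence, for almost every $E<E_0$,
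$$\int_Ub\,\big(\operatorname{tr}D\;\partial_EP+nP\big)\,d\theta+\kappa M_U(E)=0 .\tag{15}$$

There are countably many such $U$, so one null set of levels serves for all of them. Discard also the countably many levels $\inf\{E:\theta'\in U(\theta,E)\}$ with $\theta,\theta'$ rational. For any remaining $E>L(\theta)$, the sets $U(\theta,E_0)\cap\{L<E\}$ decrease to $U(\theta,E)$ as $E_0\downarrow E$. So (15) holds with $U=U(\theta,E)$, provided $E<E_\Omega(\theta)$. We interpret $E_{\mathbb R^n}$ as $+\infty$.

The functions $P$ and $\partial_EP$ are constant on $U(\theta,E)$. By (2), we obtain
$$\partial_EP+\frac P{\bar T}=-\kappa\,\frac{\bar p_0}{n\bar T}\qquad\text{for a.e. }E\in(L(\theta),E_\Omega(\theta)).\tag{16}$$

If $\Omega=\mathbb R^n$ and $\kappa=0$, integrating (16) gives (5). The constant of integration does not depend on $\theta$, because high sublevel sets are connected.

Suppose instead that $\Omega$ is bounded and $E>E_\Omega(\theta)$. The open set $U(\theta,E)$ is not contained in $\Omega$, so it is not contained in $\bar\Omega$ either. Since $P$ vanishes outside $\bar\Omega$, we get $P(\theta,E)=0$. By continuity, (16) has the terminal value zero at $E_\Omega(\theta)$. Solving it and integrating over $(\theta,v)$ gives $\kappa\mathcal T_L$. ∎

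**Lemma 6.** *If $L_k\to L$ in the $C^1$ metric within $\mathcal B_\alpha$, then $\pi_{L_k}\to\pi_L$ in total variation and $\mathcal T_{L_k}\to\mathcal T_L$.*

*Proof.* One level $E_*$ works for all $k$. If $\sup|L_k-L|\le\varepsilon$ and $E-\varepsilon>L(\theta)$, then
$$V_L(\theta,E-\varepsilon)\subset V_{L_k}(\theta,E)\subset V_L(\theta,E+\varepsilon).$$
The monotone function $E\mapsto|V_L(\theta,E)|$ has at most countably many discontinuities. So, for each $\theta$, the averages $\bar T$ and $\bar p_0$ converge for almost every $E$. The barrier $E_\Omega$ changes by at most $\varepsilon$.

The function $\bar p_0$ is bounded, and $\bar T$ lies between positive constants. Dominated convergence in (5) and (6) completes the proof. ∎

*Proof of Theorems 2 and 3.* For $L'\in\mathcal S$, let $\operatorname{Err}(L')$ be the upper limit in the theorem under consideration. Let $L\in\mathcal B_\alpha$ be thermal, and let $L_k\in\mathcal S$ converge to $L$ in $C^1$. We claim that $\operatorname{Err}(L_k)\to0$.

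For each $k$, take a sequence that attains the upper limit, and apply Lemma 4 to obtain $(\mu_k,\kappa_k)$. The constant $K$ does not depend on $k$. By item 1, every subsequence has a further subsequence along which $\mu_k\to\mu$ weakly and $\kappa_k\to\kappa$.

Items 1–3 pass to the limit. For item 3, note that
$$\mathcal A\Psi=\mathbf 1_U\big[f'(\mathcal E)(\operatorname{tr}D-|v|^2)+f''(\mathcal E)\,v^\top Dv\big]$$
converges uniformly as $L_k\to L$. So Lemma 5 applies to $(\mu,\kappa)$.

In Theorem 2, $g\,dz=\mu_{\beta,N}$ once $wN\ge1$. Thus $\kappa=0$ and $\mu$ has mass one, so $\mu=\pi_L$.

In Theorem 3, $\mu$ has mass $\kappa\mathcal T_L$. By (12), the larger of this mass and $\kappa$ equals one, so $\kappa>0$. Again by (12), the chosen limit of $(1-\beta)\mathbb E\tau$ for $L_k$ is $\mu_k(\mathbb R^{2n})/\kappa_k$, which tends to $\mathcal T_L$.

In both cases, Lemma 6 proves the claim. Consequently, every thermal loss has a $C^1$ neighborhood whose members in $\mathcal S$ all satisfy $\operatorname{Err}\le\delta$.

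Let $\mathcal G$ be the $C^1$ interior of $\{\operatorname{Err}\le\delta\}$ in $\mathcal S$. For every $\alpha<1/2$, thermal losses are dense in $\mathcal B_\alpha$ by Theorem 1, and $\mathcal S$ is dense there by definition. Hence $\mathcal G$ is dense in the $C^{1,\alpha}$ metric. ∎

### A.3 Proof of Corollary 1

*Proof.* The density in (5) is proportional to $e^{-2S/\eta}$, where
$$S(\theta,v)=-\mathcal D(\theta)+\int_{L(\theta)}^{\mathcal E(\theta,v)}\frac{dE}{\bar c(\theta,E)} .$$
For each $\varepsilon>0$, points close enough to $\theta$ share its valley at all levels above $L(\theta)+\varepsilon$. Since $\bar c$ lies between positive constants, $S$ is continuous and grows quadratically. Its minimizers are the points $(\theta,0)$ with $\theta$ maximizing $\mathcal D$. Laplace's principle gives item 1.

For item 2, suppose the integrand of (6) is nonzero. Then $V(\theta,E)$ meets $V(a,E_b)$, and $U(\theta,E)\subset\Omega$. This forces $E\le E_b$ and $\theta\in U(a,E_b)$, where $E_\Omega(\theta)=E_b$. The domain of integration is bounded and the prefactor is $O(1/\eta)$, which gives the upper bound.

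For the lower bound, fix $\theta\in U(a,E_b)$. As $E\uparrow E_b$, the sets $V(\theta,E)$ increase to $V(a,E_b)$. So $\bar p_0(\theta,E)$ is bounded below for $E$ close to $E_b$. Restrict (6) to these levels and to a small neighborhood of $(\theta,0)$. There the exponent is at least
$$\frac2\eta\Big(\int_{L(\theta)}^{E_b}\frac{dE}{\bar c(\theta,E)}-\varepsilon\Big),$$
with $\varepsilon$ as small as we like. Taking the supremum over $\theta$ completes the proof. ∎
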